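# Withdrawing the Penalty: Fixed-Horizon Learning of a Unique Equilibrium in 2×2 and Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players who use the linear reward-penalty algorithm to learn a mixed equilibrium face a tradeoff: a smaller penalty improves the accuracy but slows the convergence. We ask whether this tradeoff survives when the penalty is withdrawn during play and the number $T$ of rounds is known. All success probabilities are assumed to lie in $(0,1)$. In every 2×2 game with no ties and a unique equilibrium, one explicit schedule brings the strategies of round $T$ within $O(T^{-1/2}\log T(\log\log T)^2)$ of equilibrium in root mean square. The schedule depends on $T$ alone, while the implied constant depends on the game. No learning rule achieves a better exponent in all these games. With constant parameters common to both players, and a unique mixed equilibrium other than $(1/2,1/2)$, an error of smaller order than $T^{-1/4}$ cannot be maintained. The upper bound extends to zero-sum games of any size with a unique equilibrium, provided that the steps of one player are reduced by suitable fixed factors that depend on the game.

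**Key Words.** Learning automata, reward-penalty algorithms, bimatrix games, last-iterate convergence, adiabatic approximation.

## 1. Introduction

This paper concerns the number of rounds that two reward-penalty automata need in order to reach a Nash equilibrium. Each automaton sees only whether its own action succeeded, and it stores only its current mixed strategy. Papavassilopoulos (Ref. 1) showed that, in a 2×2 game with a unique equilibrium, two such automata approach a point close to that equilibrium if the ratio $\lambda$ of the penalty step to the reward step is small. He also found that, at a mixed equilibrium, the speed of convergence is proportional to $\lambda$. The penalty damps the rotation of the strategies around the equilibrium, but it also displaces the center of that rotation.

We ask whether the players can have the damping without the displacement. They can, if they know the horizon $T$. It suffices to use the reward step $T^{-1}\log T(\log\log T)^2$ and, in round $k$, the penalty ratio $\exp[-(\log T)^{k/T}]$. In 2×2 games with no ties and a unique equilibrium, the error in round $T$ is then of order at most $T^{-1/2}$, up to logarithms. At a unique mixed equilibrium other than $(1/2,1/2)$, common constant parameters need at least a multiple of $\epsilon^{-4}$ rounds to attain and keep accuracy $\epsilon$. The schedule needs about $\epsilon^{-2}$, which is the statistical limit.

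The algorithm goes back to Refs. 2 and 3. A variant with artificial barriers is studied for 2×2 games in Ref. 4. Variants in which the penalty is replaced by a mutation term are studied in Refs. 5 and 6, and the tradeoff between accuracy and speed is noted again in Ref. 6.

The closest quantitative results concern regularized mirror descent in zero-sum games with the same feedback. For the equilibrium gap of the last iterate, Ref. 7 obtains the rate $T^{-1/6}$ in expectation, up to logarithms. Reference 8 obtains $T^{-1/4}$ with a known horizon and no averaging, and Ref. 9 obtains this exponent without knowledge of the horizon. Those bounds are uniform over games, whereas our constant depends on the game. Reference 8 also gives a lower bound of order $T^{-1/4}$, but it concerns guarantees that must hold in all late rounds of a single run. The exponent $1/2$ is familiar for players who store an average of their past strategies; see the discussion in Ref. 8. The point here is that the classical automaton attains it with no memory beyond its strategy and a clock.

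Section 2 treats the 2×2 case. It reduces the error bound to three properties of the associated differential equation, verifies them, and proves the lower bounds. Section 3 verifies the same properties for $M\times N$ games that are strategically zero-sum and have a unique equilibrium, when one player learns sufficiently more slowly than the other. For these games and parameters, this also excludes the limit cycles and chaos left open in Section 3 of Ref. 1.

Our main tool is Neishtadt's method of successive approximations for slowly varying analytic systems (Ref. 10). Horizon-dependent schedules were used in Ref. 11 to remove a logarithmic loss from the last iterate of stochastic gradient descent. The use of different learning speeds to stabilize play appears in Ref. 12, where their ratio tends to zero; here it is fixed.

## 2. The 2×2 Matrix Case

When row $i$ and column $j$ are chosen, player 1 succeeds with probability $a_{ij}$ and player 2 with probability $b_{ij}$. Throughout the paper,
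$$0<a_{ij}<1,\qquad 0<b_{ij}<1.$$
The symbol $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the game, but not on the horizon or on the parameters $\theta,\lambda$ below.

Let $z=(x,y)$ consist of the probabilities of the first row and the first column. The game has *no ties* if $a_{1j}\ne a_{2j}$ and $b_{i1}\ne b_{i2}$ for all $i,j$. Put
$$\alpha=a_{11}+a_{22}-a_{12}-a_{21},\qquad \beta=b_{11}+b_{22}-b_{12}-b_{21}.$$
If a game with no ties has a unique equilibrium $z^*$, then either $z^*$ is pure and strict, or it is interior and
$$\alpha\beta<0,\qquad x^*=(b_{22}-b_{21})/\beta,\qquad y^*=(a_{22}-a_{12})/\alpha. \tag{1}$$

### 2.1. Problem Statement

Consider a player with $M$ actions and mixed strategy $p$ who has just used action $i$. With reward step $\theta$ and penalty step $\theta\lambda$, the update is, for $j\neq i$,
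$$\begin{aligned}
&p_i\to p_i+\theta(1-p_i), && p_j\to p_j-\theta p_j, &&\text{after a success},\\
&p_i\to p_i-\theta\lambda p_i, && p_j\to p_j+\theta\lambda p_i/(M-1), &&\text{after a failure}.
\end{aligned} \tag{2}$$
In this section, $M=2$ and both players use the same parameters. Their failure probabilities are
$$f_i=1-a_{i1}y-a_{i2}(1-y),\qquad g_j=1-b_{1j}x-b_{2j}(1-x).$$
If $Z_k$ is the state after $k$ rounds, its conditional mean increment is $\theta W(Z_k,\lambda)$, where
$$\begin{aligned}
W_1&=x(1-x)(f_2-f_1)+\lambda[(1-x)^2f_2-x^2f_1],\\
W_2&=y(1-y)(g_2-g_1)+\lambda[(1-y)^2g_2-y^2g_1].
\end{aligned} \tag{3}$$

We allow $\lambda$ to depend on the round, and we wish to make $E|Z_T-z^*|^2$ small without knowing the game. The players may stop updating at $T$ and keep the strategies they have reached. Our choice is
$$L=\log T,\qquad \theta=\frac{L(\log L)^2}{T},\qquad \lambda_k=\exp(-L^{k/T}),\quad 0\le k\le T. \tag{4}$$
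Thus, the penalty ratio falls from $1/e$ to $1/T$.

A scalar model explains this choice. Let the complex number $e$ represent the deviation from a mixed equilibrium, with $\dot e=(i\omega-\lambda)e+\lambda$. The displacement caused by the penalty at time $t$ is
$$\int_0^t e^{i\omega(t-u)}\,\lambda(u)\exp\Big(-\int_u^t\lambda\Big)\,du.$$
For small constant $\lambda$, it tends to a number of order $\lambda$. Suppose instead that the weight multiplying $e^{i\omega(t-u)}$ is smooth, varies slowly, and is negligible at both ends. Then the displacements made at different phases of the rotation almost cancel. We now prove a version of this cancellation for the nonlinear random recursion.

### 2.2. Analysis

We state the reduction to a differential equation in a form that also serves in Section 3. Let $\Sigma\subset R^n$ be compact and convex, let $W(z,\lambda)$ be a polynomial vector field, and let $z^*\in\Sigma$ satisfy $W(z^*,0)=0$. Consider
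$$\dot z=W(z,\lambda),\qquad \lambda\ \text{constant}, \tag{5}$$
under the following hypotheses.

**(H1)** The Jacobian $W_z(z^*,0)$ is invertible, and its purely imaginary eigenvalues are semisimple.

By (H1), there is an analytic branch $\zeta(\lambda)$ of rest points with $\zeta(0)=z^*$. Let $J(\lambda)=W_z(\zeta(\lambda),\lambda)$.

**(H2)** There is $\gamma>0$ such that, for all small $\lambda>0$, every eigenvalue of $J(\lambda)$ has real part at most $-\gamma\lambda$.

**(H3)** For all small $\lambda>0$, every solution of (5) that starts in $\Sigma$ stays in $\Sigma$ and tends to $\zeta(\lambda)$.

**Theorem 2.1.** Assume (H1)–(H3), and define $\theta,\lambda_k$ by (4). Let $Z_0,\dots,Z_T$ be a process in $\Sigma$, adapted to a filtration $\mathcal F_k$, such that
$$E[Z_{k+1}-Z_k\mid\mathcal F_k]=\theta W(Z_k,\lambda_k),\qquad |Z_{k+1}-Z_k|\le C\theta.$$
Then, for all sufficiently large $T$ and uniformly in $Z_0$,
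$$\big(E|Z_T-z^*|^2\big)^{1/2}\le C\,\frac{\log T\,(\log\log T)^2}{\sqrt T}. \tag{6}$$

**Proof.** Put
$$s=L\log L,\qquad \tau_k=k\theta/s,\qquad \varphi(\tau)=\exp(-e^\tau).$$
Then $\lambda_k=\varphi(\tau_k)$ and $\tau_T=\log L$. For each $c>0$, the number $e^{-cs}$ is eventually smaller than any given power of $1/T$. We must prove that $E|Z_T-z^*|^2\le C\theta^2T$.

*Step 1. A quadratic form.* By (H2) and continuity, $J(0)$ has no eigenvalue with positive real part. For small $\lambda$, a complex change of basis, analytic in $\lambda$, splits $J(\lambda)$ into blocks, one for each distinct eigenvalue of $J(0)$ (Ref. 13, Chapter II).

Call a matrix stable if all its eigenvalues have negative real part. A block belonging to an eigenvalue in the open left half-plane is stable at $\lambda=0$. By (H1), a block belonging to an eigenvalue $i\omega$ has the form $i\omega I+\lambda Q(\lambda)$, and $Q(0)$ is stable by (H2).

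Choose a constant Hermitian Lyapunov matrix for each of these stable matrices, return to the original basis, and take the real part. This gives a positive definite real matrix $P(\lambda)$, smooth on an interval $[0,\lambda']$, such that
$$2e^{\mathsf T}P(\lambda)J(\lambda)e\le-c\lambda\, e^{\mathsf T}P(\lambda)e,\qquad e\in R^n. \tag{7}$$

*Step 2. A curve that almost solves the equation with varying penalty.* By the implicit function theorem, there is a holomorphic map $\Phi(w,\lambda)$, defined for complex $|w|<r$ and $|\lambda|<r$, with
$$W(\Phi(w,\lambda),\lambda)=w,\qquad \Phi(0,\lambda)=\zeta(\lambda).$$
It is real for real arguments, and we may assume that it has Lipschitz constant $K$ in each argument.

Fix $\tau_*>0$ so large that $\lambda_*=\varphi(\tau_*)$ satisfies $\lambda_*\le\lambda'$ and $\lambda_*^{3/4}<r$, and lies in the range of (H2) and (H3). Define functions of $\tau$ by
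$$w_0=0,\qquad h_n=\Phi(w_n,\varphi),\qquad w_{n+1}=h_n'/s.$$

To estimate them, fix a real $\tau\ge\tau_*$. Put $\delta=\varphi(\tau)^{3/4}$, and let $\mathcal D(R)$ be the complex disc with center $\tau$ and radius $R$. Since $e^{-1/4}\cos(1/4)>3/4$, we have $|\varphi|\le\delta$ on $\mathcal D(1/4)$. Hence $|h_0-z^*|\le K\delta$ there. We claim that, for $s\ge16K$ and $0\le n\le m=\lfloor s/(32K)\rfloor$,
$$|w_{n+1}-w_n|\le 2^{-n}\,8K\delta/s\qquad\text{on }\mathcal D(1/8-2Kn/s). \tag{8}$$

For $n=0$, this is Cauchy's estimate. If it holds up to $n-1$, then $|w_n|\le16K\delta/s\le\delta<r$ on the disc of index $n-1$. So $h_n$ is defined there, and $|h_n-h_{n-1}|\le K|w_n-w_{n-1}|$. Cauchy's estimate, with a loss of radius $2K/s$, now gives (8) for $n$.

Let $h=h_m$. On $\mathcal D(1/16)$, we have $|h-z^*|\le2K\delta$ and $h'/s-W(h,\varphi)=w_{m+1}-w_m$. Therefore, for all real $\tau\ge\tau_*$,
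$$|h'/s-W(h,\varphi)|\le Ce^{-cs},\qquad |h-\zeta(\varphi)|\le C\varphi^{3/4}/s,\qquad |h'|+|h''|\le C. \tag{9}$$
In particular, $|h(\tau_T)-z^*|\le CT^{-3/4}$.

*Step 3. One round.* For $\tau_k\ge\tau_*$, put
$$e_k=Z_k-h(\tau_k),\qquad V_k=e_k^{\mathsf T}P(\lambda_k)e_k.$$
The $e_k$ are bounded, and $V_k$ is comparable with $|e_k|^2$. By (9) and Taylor's formula, $|e_{k+1}-e_k|\le C\theta$ and
$$E[e_{k+1}-e_k\mid\mathcal F_k]=\theta J(\lambda_k)e_k+O\big(\theta|e_k|^2+\theta|e_k|\lambda_k^{3/4}/s+\theta^2\big).$$
Also, $|\varphi'|=\varphi\log(1/\varphi)\le C\varphi^{3/4}$, so that $|\lambda_{k+1}-\lambda_k|\le C\theta\lambda_k^{3/4}/s$. Expanding $V_{k+1}$ and using (7), we obtain
$$V_{k+1}\le\big[1-c_1\theta\lambda_k+C_1\theta(\lambda_k^{3/4}/s+V_k^{1/2})\big]V_k+C_1\theta^2+\theta\mu_{k+1}, \tag{10}$$
where the $\mu_k$ are martingale differences bounded by a constant.

We shall use the following consequence of Azuma's inequality. A sum of at most $T$ martingale differences, each bounded by $C\theta$, exceeds $\theta^{1/3}$ in norm with probability at most
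$$C\exp(-c\,\theta^{-4/3}/T)\le \exp(-T^{1/4}), \tag{11}$$
for large $T$.

*Step 4. Capture.* Let $\lambda_-=\varphi(\tau_*+1)$, and fix $v>0$ with $C_1(2v)^{1/2}\le c_1\lambda_-/4$. For $\lambda=\lambda_*$, the rest point of (5) is asymptotically stable and attracts every point of the compact set $\Sigma$. It therefore attracts $\Sigma$ uniformly. Choose $t_0$ such that every solution in $\Sigma$ satisfies
$$[z(t_0)-\zeta(\lambda_*)]^{\mathsf T}P(\lambda_*)[z(t_0)-\zeta(\lambda_*)]\le v/2.$$

Let $k_0$ be the first index with $\tau_k\ge\tau_*$, and let $k_1=k_0+\lceil t_0/\theta\rceil$. Between these indices, $\lambda_k=\lambda_*+O(1/s)$. By (11), outside an event of probability $T\exp(-T^{1/4})$, all partial sums of the martingale parts of the increments between these indices have norm at most $\theta^{1/3}$.

Gronwall's inequality then shows that $Z_{k_1}$ is within $O(1/s+\theta^{1/3})$ of $z(t_0)$, where $z(0)=Z_{k_0}$. By (9), it follows that $V_{k_1}\le v$ for large $T$.

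*Step 5. Tracking.* Let $k_2$ be the first index with $\tau_k\ge\tau_*+1$. For large $T$, we have $k_2<T$ and $\theta(k_2-k_1)\ge s/2$. Define
$$\begin{aligned}
&v_k=2v, && q_k=1-c_1\theta\lambda_-/2, && k_1\le k<k_2,\\
&v_k=\theta^{1/4}, && q_k=1+C_1\theta(\lambda_k^{3/4}/s+\theta^{1/8}), && k_2\le k\le T.
\end{aligned}$$
Whenever $V_k\le v_k$, the bracket in (10) is at most $q_k$.

Let $\Pi(j,k)=q_j\cdots q_{k-1}$. The sum of the terms $\theta\lambda_k^{3/4}/s$ is bounded, being a Riemann sum of the decreasing integrable function $\varphi^{3/4}$. Moreover, $\theta^{9/8}T\to0$. Hence
$$\Pi(j,k)\le C,\qquad \Pi(k_1,k)\le1\ \ (k\le k_2),\qquad \Pi(k_1,k)\le Ce^{-cs}\ \ (k\ge k_2).$$

Let $\nu$ be the first index in $[k_1,T]$ with $V_k>v_k$, and put $\nu=\infty$ if there is none. Iterating (10) gives, for $k_1\le k\le\min(\nu,T)$,
$$V_k\le\Pi(k_1,k)V_{k_1}+C\theta^2T+S_k,\qquad S_k=\sum_{j=k_1}^{k-1}\theta\,\Pi(j+1,k)\mu_{j+1}. \tag{12}$$
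The weights in $S_k$ are deterministic, so (11) applies to each $S_k$. Outside an event of probability $2T\exp(-T^{1/4})$, we thus have $V_{k_1}\le v$ and $S_k\le\theta^{1/3}$ for all $k$. The bound in (12) is then smaller than $v_k$ for every $k$, which forces $\nu=\infty$.

Finally, $ES_T=0$, $|S_T|\le C\theta T$, and $V_T\le C$. Using (12) on the event $\nu=\infty$, we get
$$EV_T\le Ce^{-cs}+C\theta^2T+C(1+\theta T)\Pr(\nu\le T)\le C\theta^2T.$$
Together with $|h(\tau_T)-z^*|\le CT^{-3/4}$, this proves (6). □

We next check the hypotheses for (3), in a game with no ties and a unique equilibrium. The argument is essentially that of Section 2.2 of Ref. 1.

For $\lambda>0$, the field points strictly into the unit square on its boundary. In the interior, write
$$W_1=x(1-x)F_1,\qquad W_2=y(1-y)F_2.$$
Then
$$F_1=f_2-f_1+\lambda\Big[\frac{1-x}{x}f_2-\frac{x}{1-x}f_1\Big],\qquad
\frac{\partial F_1}{\partial x}=-\lambda\Big[\frac{f_2}{x^2}+\frac{f_1}{(1-x)^2}\Big]\le-c\lambda, \tag{13}$$
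and similarly for $F_2$.

*Case A. The equilibrium is pure.* Relabel the actions so that $z^*=(0,0)$. Then $J(0)$ is diagonal, with the negative entries $a_{12}-a_{22}$ and $b_{21}-b_{22}$. So (H1) and (H2) hold.

*Case B. The equilibrium is mixed.* Here,
$$J(0)=\begin{bmatrix}0&\alpha x^*(1-x^*)\\ \beta y^*(1-y^*)&0\end{bmatrix}$$
has two simple nonzero imaginary eigenvalues, which gives (H1). For small $\lambda$, the eigenvalues of $J(\lambda)$ are complex conjugates. Their sum is $x(1-x)\,\partial F_1/\partial x+y(1-y)\,\partial F_2/\partial y$, evaluated at $\zeta(\lambda)$. Thus, (13) gives (H2).

It remains to check (H3) in both cases. At a rest point, $F_1=0$ implies
$$(1-x)(f_2-f_1)\le\lambda,\qquad x(f_1-f_2)\le\lambda,$$
and similarly for player 2. Every limit of rest points as $\lambda\to0$ is therefore a Nash equilibrium, and so equals $z^*$. The square contains a rest point by Brouwer's theorem. For small $\lambda$, the implicit function theorem shows that $\zeta(\lambda)$ is the only one.

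By (13), the field $W/[x(1-x)y(1-y)]$ has negative divergence, so there is no closed orbit. Since $\zeta(\lambda)$ is asymptotically stable, the Poincaré–Bendixson theorem gives (H3). We have obtained the following result.

**Theorem 2.2.** Consider a 2×2 game with no ties and a unique equilibrium $z^*$. If both players use (2) with the schedule (4), then (6) holds for all sufficiently large $T$ and all initial strategies. The constant $C$ and the threshold for $T$ depend on the game.

The expected payoffs are Lipschitz functions of the strategies, so their errors obey the same bound.

### 2.3. Lower Bounds

The first part of the next theorem shows that constant parameters cannot match the schedule. The second shows that additional memory cannot improve its exponent.

**Theorem 2.3.** Consider a 2×2 game with no ties and a unique equilibrium $z^*$, which is mixed.

(i) Assume $z^*\ne(1/2,1/2)$, and fix $Z_0=z_0\ne z^*$. There is $c>0$, depending only on the game and on $z_0$, with the following property. If both players use (2) with the same constants $0<\theta\le1$ and $0\le\lambda\le1/\theta$, then
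$$\sup_{k\ge T}\big(E|Z_k-z^*|^2\big)^{1/2}\ge cT^{-1/4},\qquad T\ge1.$$
The same lower bound holds for the supremum, over initial states, of the error in round $T$.

(ii) Assume that the two players' outcomes are independent given their actions. Let $a_{11}$ vary in a sufficiently short compact interval $\mathcal I$ around its given value. Consider any rule for choosing actions and estimating the equilibrium, even one that records both players' actions and outcomes. For large $T$, its root mean square error after $T$ rounds is at least $cT^{-1/2}$ on a subset of $\mathcal I$ of measure at least $|\mathcal I|/3$.

**Proof.** (i) Suppose that $E|Z_k-z^*|^2\le\epsilon^2$ for all $k\ge T$. It suffices to show that $T\ge c\epsilon^{-4}$ when $\epsilon$ is small. The chain has the Feller property and a compact state space. A weak limit of the averages of its laws is thus a stationary law $\pi$, and
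$$\int|z-z^*|^2\,d\pi\le\epsilon^2.$$

We first bound $\lambda$. Write $W=R+\lambda G$. Then $R(z^*)=0$, whereas
$$G(z^*)=\big((1-2x^*)f_1,\ (1-2y^*)g_1\big)\ne0.$$
Stationarity gives $\int W\,d\pi=0$. Hence $\lambda(|G(z^*)|-C\epsilon)\le C\epsilon$, and so $\lambda\le C\epsilon$. In particular, all increments are $O(\theta)$.

Near $z^*$, the conditional mean square of an increment is at least $c\theta^2$, since row 1 is chosen and succeeds with probability at least $c$. Under $\pi$, the mean square of an increment is at most $4\epsilon^2$. Thus, $\theta\le C\epsilon$.

We next improve the bound on $\theta$. Write $\zeta=\zeta(\lambda)=(\bar x,\bar y)$, so that $|\zeta-z^*|\le C\epsilon$. Let
$$H=|\beta|\,d(\bar x,x)+|\alpha|\,d(\bar y,y),\qquad d(\bar x,x)=\bar x\log\frac{\bar x}{x}+(1-\bar x)\log\frac{1-\bar x}{1-x}.$$
On any fixed compact subset of the open square,
$$F_1=\alpha(y-\bar y)+O(\lambda|z-\zeta|),\qquad F_2=\beta(x-\bar x)+O(\lambda|z-\zeta|).$$
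Since $\alpha\beta<0$, it follows that, on such a set,
$$\nabla H\cdot W=|\beta|(x-\bar x)F_1+|\alpha|(y-\bar y)F_2=O(\lambda|z-\zeta|^2).$$

Let $U=\chi(H)$, where $\chi$ is smooth and nondecreasing, equals the identity on $[0,1]$, and is constant on $[2,\infty)$. Then $U$ extends smoothly to the closed square, with derivatives bounded uniformly for small $\lambda$. Its Hessian is uniformly positive definite near $z^*$. Taylor's formula gives
$$E[U(Z_{k+1})-U(Z_k)\mid Z_k=z]=O(\theta\lambda|z-\zeta|^2)+r(z), \tag{14}$$
where $|r(z)|\le C\theta^2$ everywhere and $r(z)\ge c\theta^2$ on a fixed ball around $z^*$. This ball has $\pi$-measure at least $1-C\epsilon^2$. The left side of (14) has integral zero with respect to $\pi$. Hence $\theta^2\le C\theta\lambda\epsilon^2$, and so $\theta\le C\epsilon^3$.

By (14), $EU(Z_k)$ now changes by at most $C\epsilon^4$ in each round. But $U(z_0)\ge c$ and $EU(Z_T)\le C\epsilon^2$. Therefore, $T\ge c\epsilon^{-4}$.

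For the last assertion, note that a bound in round $T$ for all initial states implies the same bound in every later round, by the Markov property.

(ii) Compare the values $a$ and $a+T^{-1/2}$ of $a_{11}$, both in $\mathcal I$. By the chain rule, the relative entropy between the laws of the two histories is at most $T\cdot C/T=C$. The minimum of their densities therefore has integral at least $e^{-C}/2$ (Ref. 14, Lemma 2.6). By (1), the two equilibria are at least $cT^{-1/2}$ apart.

It follows that the mean square error is at least $c/T$ for one of the two values. This holds for every such pair, so the set of values with that error has measure at least $(|\mathcal I|-T^{-1/2})/2$. □

## 3. The $M\times N$ Matrix Case

Let $A=(a_{ij})$ and $B=(b_{ij})$ be $M\times N$ matrices, with $M,N\ge2$. We assume that the game is *strategically zero-sum*: for some $\kappa>0$,
$$\xi^{\mathsf T}(A+\kappa B)\eta=0\qquad\text{whenever }\ \sum_i\xi_i=\sum_j\eta_j=0. \tag{15}$$
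This includes the games with $a_{ij}+b_{ij}=1$, as well as Case B above. Under (15), $a_{ij}+\kappa b_{ij}$ is a function of $i$ plus a function of $j$, so the best replies are those of a zero-sum game. We also assume that the equilibrium $z^*=(x^*,y^*)$ is unique. Its supports $I_1,I_2$ need not contain all actions.

Every zero-sum matrix game has an equilibrium in which each pure best reply has positive probability (Ref. 15). By uniqueness, the actions outside $I_1$ and $I_2$ are not best replies at $z^*$.

Let $\Lambda\xi$ be obtained from the vector $((B^{\mathsf T}\xi)_j)_{j\in I_2}$ by subtracting its mean from each entry. If $\xi$ has sum zero, is supported in $I_1$, and satisfies $\Lambda\xi=0$, then $(x^*+t\xi,y^*)$ is an equilibrium for small $t$. Hence $\xi=0$. Consequently,
$$|\xi|^2\le C\Big(|\Lambda\xi|^2+\sum_{i\notin I_1}\xi_i^2\Big)\qquad\text{whenever }\sum_i\xi_i=0. \tag{16}$$
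The corresponding statement holds for player 2.

Fix $0<\rho\le1$. Player 2 uses (2) with reward step $\theta$ and penalty step $\theta\lambda$. Player 1 uses the steps $\rho\theta$ and $\rho^2\theta\lambda$. Now $x,y$ denote the full probability vectors, and the vectors of failure probabilities are $f=\mathbf 1-Ay$ and $g=\mathbf 1-B^{\mathsf T}x$. The associated differential equation is
$$\begin{aligned}
\dot x_i&=\rho\,[x_i(x\cdot f-f_i)+\rho\lambda G_i(x,f)],\\
\dot y_j&=y_j(y\cdot g-g_j)+\lambda G_j(y,g),
\end{aligned} \tag{17}$$
where
$$G_i(x,f)=\frac1{M-1}\Big(\sum_l f_lx_l^2-Mf_ix_i^2\Big),$$
and $N$ replaces $M$ for player 2. We take $\Sigma$ to be the product of the two simplices, regarded as a subset of its affine hull. Since $G_i>0$ when $x_i=0$, all solutions in $\Sigma$ are interior for $t>0$ if $\lambda>0$.

We begin with (H1). Linearize (17) at $z^*$, with $\lambda=0$, and call the deviations $\xi,\eta$. For $i\notin I_1$,
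$$\dot\xi_i=-\rho(f_i-x^*\cdot f)\xi_i,$$
with a negative coefficient, and similarly for $j\notin I_2$. On the invariant subspace where these coordinates vanish,
$$\dot\xi_i=\rho x_i^*[(A\eta)_i-x^{*\mathsf T}A\eta],\qquad \dot\eta_j=y_j^*[(B^{\mathsf T}\xi)_j-\xi^{\mathsf T}By^*].$$
By (15), this system preserves the positive definite form
$$\sum_{i\in I_1}\frac{\xi_i^2}{\rho x_i^*}+\kappa\sum_{j\in I_2}\frac{\eta_j^2}{y_j^*}.$$
Its matrix is therefore diagonalizable, with imaginary eigenvalues. These are nonzero by (16) and its counterpart. This proves (H1).

Write $\zeta(\lambda)=(\bar x,\bar y)$, with failure vectors $\bar f,\bar g$. For $i\notin I_1$,
$$\bar x_i(\bar f_i-\bar x\cdot\bar f)=\rho\lambda G_i(\bar x,\bar f).$$
Both $\bar f_i-\bar x\cdot\bar f$ and $G_i(\bar x,\bar f)$ have positive limits as $\lambda\to0$, and the same applies to player 2. Thus, $\zeta(\lambda)$ is interior for small $\lambda>0$.

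The difficulty in (H2) and (H3) is that the penalty depends on the opponent's strategy through the failure probabilities. The next lemma bounds the effect of this dependence.

**Lemma 3.1.** Let $x,\bar x$ be positive probability vectors, and let $f,\bar f$ have entries in $[f_{\min},1]$, where $f_{\min}>0$. Put
$$\xi=x-\bar x,\qquad \Gamma=\sum_i\frac{\xi_i^2}{x_i\bar x_i},\qquad
\mathcal E=\sum_i\xi_i\Big[\frac{G_i(x,f)}{x_i}-\frac{G_i(\bar x,\bar f)}{\bar x_i}\Big].$$
Then $\mathcal E\le-c\Gamma+C|f-\bar f|^2$, with constants depending only on $M$ and $f_{\min}$.

**Proof.** Let
$$u=\Big(\sum_i f_ix_i^2\Big)^{1/2},\quad \bar u=\Big(\sum_i\bar f_i\bar x_i^2\Big)^{1/2},\quad w_i=\bar ux_i-u\bar x_i,\quad \Omega=\sum_i\frac{w_i^2}{x_i\bar x_i}.$$
Both $u$ and $\bar u$ lie in $[c,1]$. The identity
$$\xi_i\Big(\frac{u^2}{x_i}-\frac{\bar u^2}{\bar x_i}\Big)=(u-\bar u)^2-\frac{w_i^2}{x_i\bar x_i}$$
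gives
$$(M-1)\mathcal E=M\Big[(u-\bar u)^2-\sum_if_i\xi_i^2-\sum_i\xi_i\bar x_i(f_i-\bar f_i)\Big]-\Omega.$$
By the triangle inequality for the Euclidean norm with weights $f_i$,
$$|u-\bar u|\le\Big(\sum_if_i\xi_i^2\Big)^{1/2}+C|f-\bar f|.$$
The bracket is therefore at most $C(|\xi||f-\bar f|+|f-\bar f|^2)$. Since $|\xi|^2\le\Gamma$, the lemma follows from Young's inequality once we show that $\Gamma\le C\Omega$.

Note that $|w|^2\le\Omega$ and $\bar u\xi_i=w_i-\bar x_i\sum_lw_l$. If $u\bar x_i\le2\bar ux_i$, then
$$\frac{\xi_i^2}{x_i\bar x_i}\le C\Big(\frac{w_i^2}{x_i\bar x_i}+\frac{\bar x_i}{x_i}|w|^2\Big)\le C\Omega.$$
Otherwise, $x_i\le C\bar x_i$ and $|w_i|\ge u\bar x_i/2$. Then $|\xi_i|\le C|w_i|$, and the same bound holds. Summing over $i$ completes the proof. □

We now construct a Lyapunov function for (17). In this construction, the constants are independent of $\rho$ as well as $\lambda$. For a given $\rho$, take $\lambda\le\rho$ so small that $\bar y_j\ge y_j^*/2$ on $I_2$.

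Put $\xi=x-\bar x$ and $\eta=y-\bar y$. Let $\Gamma_1,\mathcal E_1$ and $\Gamma_2,\mathcal E_2$ be the quantities of Lemma 3.1 for the two players. Define
$$H=\rho^{-1}D(\bar x,x)+\kappa D(\bar y,y),\qquad D(\bar x,x)=\sum_i\bar x_i\log(\bar x_i/x_i).$$
The derivative of $D(\bar x,x)$ is $\sum_i\xi_i\dot x_i/x_i$. Subtracting the equations of the rest point, we find
$$\dot H=\xi^{\mathsf T}(A+\kappa B)\eta+\lambda(\rho\mathcal E_1+\kappa\mathcal E_2)=\lambda(\rho\mathcal E_1+\kappa\mathcal E_2). \tag{18}$$
Now $|f-\bar f|^2\le C|\eta|^2\le C\Gamma_2$ and $|g-\bar g|^2\le C|\xi|^2$. For small $\rho$, Lemma 3.1 thus gives
$$\dot H\le\lambda\big[-c_2(\rho\Gamma_1+\Gamma_2)+C_2|\xi|^2\big]. \tag{19}$$

We remove the last term by adding a cross term, as one does for a damped oscillator. Let
$$\ell_j=\log(y_j/\bar y_j),\qquad X=\sum_{j\in I_2}(\Lambda\xi)_j\,\ell_j.$$
Up to a term independent of $j$,
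$$\dot\ell_j=(B^{\mathsf T}\xi)_j+\lambda\Big[\frac{G_j(y,g)}{y_j}-\frac{G_j(\bar y,\bar g)}{\bar y_j}\Big].$$
For $j\in I_2$, the bracket is $O(|\xi|+|\eta|+\Gamma_2)$, because $|\eta_j|/y_j\le|\eta_j|/\bar y_j+\Gamma_2$. The inequality $|\log t|\le|t^{1/2}-t^{-1/2}|$ gives $|\ell_j|\le\Gamma_2^{1/2}$. By (17), we also have $|\dot\xi|\le C\rho(|\xi|+|\eta|)$. Since the entries of $\Lambda\xi$ have sum zero and $\lambda\le\rho$, these estimates yield
$$\dot X\ge|\Lambda\xi|^2-C\rho(|\xi|^2+\Gamma_2).$$

Let $\sigma=\sum_{i\notin I_1}\bar x_i$. Then $\sum_{i\notin I_1}\xi_i^2\le\sigma\Gamma_1$, and $\sigma\to0$ as $\lambda\to0$ for fixed $\rho$. By (16), for small $\rho$,
$$\dot X\ge c_3|\xi|^2-C_3(\rho\Gamma_2+\sigma\Gamma_1). \tag{20}$$

Set $\Psi=H-(C_2/c_3)\lambda X$. The terms in $|\xi|^2$ from (19) and (20) cancel. Taking first $\rho$ and then $\lambda$ sufficiently small, we obtain
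$$\dot\Psi\le-(c_2/2)\lambda(\rho\Gamma_1+\Gamma_2). \tag{21}$$

It remains to compare these quantities with $H$. Pinsker's inequality gives $|\xi|^2\le2H$. Moreover,
$$D(\bar y,y)=\sum_j\bar y_j(e^{\ell_j}-1-\ell_j)\ge c\sum_{j\in I_2}\min(\ell_j^2,|\ell_j|).$$
Since $|\xi|\le2$, we have $|\xi||\ell_j|\le|\xi|^2+2\min(\ell_j^2,|\ell_j|)$. Hence $|X|\le CH$, and $H/2\le\Psi\le2H$ for small $\lambda$.

Finally, $\log t\le t-1$ gives $D(\bar x,x)\le\sum_i\xi_i^2/x_i\le\Gamma_1$, and likewise $D(\bar y,y)\le\Gamma_2$. So (21) implies $\dot\Psi\le-c\rho^2\lambda\Psi$. Along every interior solution, therefore,
$$H(t)\le4H(0)\exp(-c\rho^2\lambda t). \tag{22}$$
This proves (H3). For fixed $\lambda$, the function $H$ is comparable with $|z-\zeta(\lambda)|^2$ near the rest point. Letting the initial state tend to that point in (22), we see that the eigenvalues of $J(\lambda)$ have real part at most $-c\rho^2\lambda/2$. This is (H2).

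The same argument covers the mutation rule of Ref. 6. In that rule, the penalty step is omitted, and $\theta\lambda(1/M-p_i)$ is added to each $p_i$ in every round. It corresponds to (17) with $\rho=1$ and $G_i=1/M-x_i$. Here $\mathcal E=-\Gamma/M$ exactly, so (18) gives $\dot H\le-c\lambda H$ without a cross term. For zero-sum games, this convergence at a constant mutation rate is due to Ref. 5. The proofs of (H1) and of the interiority of $\zeta(\lambda)$ are unchanged.

Combining these facts with Theorem 2.1 gives the main result of this section.

**Theorem 3.1.** Consider an $M\times N$ game with entries in $(0,1)$ that satisfies (15) and has a unique equilibrium $z^*$. There is $\rho_0>0$, depending on the game, for which the following statements hold.

(i) For each $0<\rho\le\rho_0$ and all sufficiently small constant $\lambda>0$, every solution of (17) in $\Sigma$ converges exponentially to one rest point. This point tends to $z^*$ as $\lambda\to0$.

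(ii) Fix $0<\rho\le\rho_0$, and let $\theta,\lambda_k$ be given by (4). Suppose that the players use (2) with the reward and penalty steps $(\rho\theta,\rho^2\theta\lambda_k)$ and $(\theta,\theta\lambda_k)$, respectively. Then (6) holds for all sufficiently large $T$ and all initial strategies. The constant and the threshold for $T$ depend on the game and on $\rho$.

(iii) If both players use the mutation rule with the schedule (4), then (6) holds for all sufficiently large $T$ and all initial strategies. In this case, no parameter of the algorithm depends on the game, although the constant and the threshold for $T$ still do.

## 4. Conclusions

In the games considered, players who know the horizon can avoid the slow convergence caused by a small penalty. The early penalty erases the initial state, and its smooth withdrawal leaves a displacement that is negligible beside the sampling noise. The results are asymptotic in $T$, and the following questions are not settled here.

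(i) A factor $\log T(\log\log T)^2$ separates the upper bound from the statistical lower bound. We do not know how much of it is necessary for an algorithm of the form (2).

(ii) Our estimates use the inverse of $J(0)$ and are not uniform as the game approaches a degenerate one. The best uniform bound on the equilibrium gap that a schedule can achieve remains to be found.

(iii) Theorem 2.2 does not cover 2×2 games with three equilibria. There, one would also have to control the escape from the mixed equilibrium.

(iv) For the reward-penalty rule in larger games, Theorem 3.1 needs a ratio $\rho$ that is small enough for the game. It makes no assertion about equal steps, or about games that violate (15).
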